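# A Bracket Criterion for Markovian Optimality in Continuous Time with Application to Dynamic Portfolio Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which controlled diffusions require state augmentation in risk-sensitive reinforcement learning. Under a constant-rank assumption, we prove that the advantage of history-dependent policies over Markov policies vanishes at high decision frequency, for all rewards, if and only if the control can move the state out of the span of the noise fields and their first Lie brackets. When it can, Markov policies approximate the path law of every history-dependent policy. When it cannot, some reward produces a gap that no increase in frequency removes. The criterion is the same for mean-variance, for CVaR, and for every monotone optimized certainty equivalent other than the mean and the entropic risk. Finally, we apply it to dynamic portfolio selection.

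## 1 Introduction

Risk-sensitive objectives generally call for memory. A trader who cares about the variance of her daily profit should act differently after a morning loss than after a morning gain. The standard remedy appends the cumulative reward to the state (Bäuerle and Ott, 2011; Wang et al., 2024), and Xie (2025) carried it over to continuous time as the basis of a q-learning algorithm. The evidence that augmentation is *necessary*, however, comes from finite Markov decision processes. The state of a diffusion ranges over a continuum and is steered by the agent, so it might carry the required record by itself.

Earlier work approaches Markovian optimality from two sides. On the side of the objective, Markov policies suffice for expected rewards (Gyöngy, 1986; El Karoui et al., 1987) and for criteria built from exponential utility (Howard and Matheson, 1972; Hau et al., 2023). Dynamic programming without augmentation is essentially confined to linear and exponential utility (Marthe et al., 2023). On the side of the dynamics, the Markov property survives weak limits under uniform ellipticity, by the estimate of Krylov and Safonov (1980), and under suitable conditions in dimension one (Lowther, 2009). It is also an old idea that an agent can signal or keep notes through its environment (Witsenhausen, 1968; Peshkin et al., 1999).

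These results do not say which environments need augmentation. We answer that question with a criterion that can be computed from the coefficients, assuming neither ellipticity nor Hörmander's condition. The criterion does not ask whether noise reaches the controlled direction, but how quickly it does. Noise that arrives through one Lie bracket erases the agent's notes, while noise that needs two is too slow. For sufficiency we adapt random binning (Gel'fand and Pinsker, 1980) to the balls of Nagel et al. (1985). For necessity we apply a compactness device of Allard (1986) and De Philippis and Rindler (2016) to the parametrix of Rothschild and Stein (1976). This takes the place of a Krylov–Safonov estimate for degenerate operators.

## 2 Problem Formulation

Let $\mathcal A$ be a finite action set and $\mathcal P$ the simplex of mixed actions. Action $a$ has the generator

$$\mathcal L^a=V_0^a+\frac12\sum_{i,j=1}^n\gamma^a_{ij}V_iV_j .\tag{1}$$

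Here $V_0^a,V_1,\dots,V_n$ are vector fields on $\mathbb R^d$, and the matrices $\gamma^a(x)$ are symmetric and uniformly positive definite. All coefficients are in $C_b^\infty$. Time may be one of the state coordinates.

A superscript or argument $p\in\mathcal P$ denotes an average over $a\sim p$. As in the exploratory formulation of Wang et al. (2020), a $\mathcal P$-valued control $\pi$ drives the state by

$$dX_s=V_0^{\pi_s}(X_s)\,ds+\sum_jV_j(X_s)\circ dM^j_s,\qquad dM_s=\gamma^{\pi_s}(X_s)^{1/2}dW_s,\qquad X_0=x.\tag{2}$$

The Itô coefficients are $\sigma=V\gamma^{1/2}$ and $\mu=V_0+\frac12\sum\gamma_{ij}(DV_j)V_i$, where $V=(V_1,\dots,V_n)$. Thus the action may change the drift and the volatility, but not the directions in which noise enters. Gronwall's inequality gives

$$\mathbb E\sup_{s\le t}|X^\pi_s-X^{\pi'}_s|^2\le C\,\mathbb E\int_0^t|\pi_s-\pi'_s|^2ds,\qquad t\le T.\tag{3}$$

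Given bounded continuous rewards $r$ and $h$, a discount rate $\delta\ge0$, a temperature $\tau\ge0$ and a risk measure $U$, we use the objective of Xie (2025):

$$Z^\pi=\int_0^Te^{-\delta s}r(s,X_s,\pi_s)\,ds+e^{-\delta T}h(X_T),\qquad J_0^\pi(x)=U(Z^\pi)+\tau\,\mathbb E\int_0^Te^{-\delta s}\operatorname{Ent}(\pi_s)\,ds,$$

where $\operatorname{Ent}$ is the Shannon entropy.

The class $\Pi_{\rm HD}$ consists of all controls that are progressively measurable for a filtration in which $W$ is a Brownian motion. A policy in $\Pi^N_{\rm Mkv}$ acts on the grid $t_k=k\Delta$, where $\Delta=T/N$. At time $t_k$ it draws a mixed action from a law that depends only on $(k,X_{t_k})$, and holds it until $t_{k+1}$. We study the value of memory,

$$\operatorname{Gap}_N(x)=\sup_{\pi\in\Pi_{\rm HD}}J_0^\pi(x)-\sup_{\pi\in\Pi^N_{\rm Mkv}}J_0^\pi(x)\ \ge0 .$$

## 3 Deciding the Necessity of State Augmentation

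### 3.1 OCE risk measures

Let $\varphi:\mathbb R\to\mathbb R$ be concave, with $\varphi(0)=0$ and $\varphi(x)\le x$. Its optimized certainty equivalent (Ben-Tal and Teboulle, 2007) is

$$U(Z)=\operatorname{OCE}_\varphi(Z)=\sup_{b\in\mathbb R}\{b+\mathbb E\varphi(Z-b)\}.$$

We call $U$ *non-entropic* in either of two cases:

- $U$ is mean-variance, that is, $\varphi(x)=x-\frac\alpha2x^2$ with $\alpha>0$;
- $\varphi$ is nondecreasing and, on bounded variables, $U$ is neither $\mathbb E Z$ nor of the form $-\alpha^{-1}\log\mathbb Ee^{-\alpha Z}$.

The second case includes CVaR at every level in $(0,1)$ and monotone mean-variance.

### 3.2 Markovian optimality

Define

$$\mathcal D(x)=\operatorname{span}\{V_i(x),\,[V_i,V_j](x):1\le i,j\le n\},\qquad \kappa(x)=\max_{a,a'}\operatorname{dist}\big(V_0^a(x)-V_0^{a'}(x),\,\mathcal D(x)\big).$$

**Theorem 3.1.** *Suppose that $\mathcal D(x)$ and $\mathcal D(x)+\operatorname{span}_{a,a'}\{V_0^a(x)-V_0^{a'}(x)\}$ have constant dimension, and that the generators $\mathcal L^a$ are not all equal. Fix a non-entropic $U$ and any $\tau,\delta\ge0$. The following are equivalent.*

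*(i) $\kappa>0$ everywhere.*

*(ii) For every $x$ and every $\pi\in\Pi_{\rm HD}$, there are $\pi^N\in\Pi^N_{\rm Mkv}$ such that $(X^{\pi^N},\pi^N)\to(X^\pi,\pi)$ in law on $C([0,T];\mathbb R^d)\times L^1([0,T];\mathcal P)$.*

*(iii) $\operatorname{Gap}_N(x)\to0$ for every $x$ and all bounded continuous $r,h$.*

The rank assumption only serves to make the next two cases exhaustive. Neither theorem uses it.

**Theorem 3.2.** *If $\kappa$ is bounded away from zero on compact sets, then (ii) holds, and (iii) holds for every OCE.*

**Theorem 3.3.** *Let $O$ be a nonempty open set at every point of which $\kappa=0$ and the generators are not all equal. There is $x_0\in O$ with the following property. For every non-entropic $U$ and all $\tau,\delta\ge0$, some bounded continuous $r$, with $h=0$, gives $\liminf_N\operatorname{Gap}_N(x_0)>0$.*

Statement (ii) concerns whole paths, so it also covers objectives such as drawdown, for which the cumulative reward is not a sufficient statistic.

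### 3.3 Examples

In one step the control displaces the state by order $\Delta$. The noise spreads it by order $\Delta^{1/2}$ along the $V_i$, by order $\Delta$ along their brackets, and by at most order $\Delta^{3/2}$ in the remaining directions. Hence the control dominates outside $\mathcal D$. Along a first bracket the two effects have the same order, and Theorem 3.3 settles this critical case in favor of the noise.

A rolling wheel shows both cases. Let its heading $x_1$ and rolling angle $x_2$ be Brownian motions, and let $(x_3,x_4)$ be its position:

$$V_1=\partial_1,\qquad V_2=\partial_2+\cos x_1\,\partial_3+\sin x_1\,\partial_4 .$$

Then $[V_1,V_2]$ slides the wheel sideways and $-[V_1,[V_1,V_2]]$ slides it forward. These four fields span $\mathbb R^4$, so every held action yields a smooth transition density. Nevertheless, the two sliding controls fall on opposite sides of the criterion.

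**Table 1.** The criterion in some standard environments.

| Environment | $\kappa$ | Gap vanishes for all rewards? |
|---|---|---|
| Uniformly elliptic, with controlled drift or volatility | $0$ | No |
| Position and velocity, with control and nondegenerate noise on the velocity | $0$ | No |
| Wheel pushed sideways | $0$ | No |
| Wheel pushed forward | $>0$ | Yes |
| Market with an inventory traded at finite speed | $>0$ | Yes |

## 4 Storing and Forgetting

### 4.1 A code in the state

Theorem 3.2 rests on the fact that a vanishing change of action can write a growing message into the next state.

**Theorem 4.1.** *Let $\kappa\ge\kappa_0>0$ on a compact set $\mathcal K$, and let $0<\beta<1/2$. For all small $\Delta$ and every integer $1\le K\le\Delta^{-\beta}$, there are Borel maps*

$$\operatorname{Dec}:\mathbb R^d\to\{1,\dots,K\},\qquad \operatorname{Enc}:\mathcal K\times\mathcal P\times\{1,\dots,K\}\to\mathcal P$$

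*such that, for all $(x,p,m)$:*

*(i) $|\operatorname{Enc}(x,p,m)-p|\le C\Delta^{(1-2\beta)/4}$;*

*(ii) if $\operatorname{Enc}(x,p,m)$ is held for time $\Delta$ from $X_0=x$, then $\mathbb P(\operatorname{Dec}(X_\Delta)\ne m)\le\Delta^2$.*

### 4.2 Algorithm

The code converts any controller with $K$ memory states into a Markov policy.

> **Algorithm 1: removing the memory of a controller.** At time $t_k$, observe $x=X_{t_k}$.
> 1. Set $m=\operatorname{Dec}(x)$. If $k=0$, use the controller's initial memory instead.
> 2. Run the controller on $(k,m,x)$ to draw an action $p$ and a new memory $m'$.
> 3. Hold $\operatorname{Enc}(x,p,m')$ until $t_{k+1}$. If $x\notin\mathcal K$, hold any action.

When $\kappa=0$, such a conversion is impossible in general. Appendix A shows that a control which is close on average to a fixed action has an occupation measure close *in total variation* to the uncontrolled one. It therefore cannot hide information at any spatial scale.

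**Remark 4.1.** Theorem 3.2 uses the holding of mixed actions between grid times. We do not claim it for feedback that is updated continuously.

## 5 Application to Dynamic Portfolio Selection

Consider log-prices and factors with generators of the form (1). Their drift and volatility may depend on the trading rate $a$, which takes finitely many values, at least two. Let $S$ be the price vector, and include the holdings $H$ in the state, with $dH_s=a_s\,ds$. Up to the initial cash, terminal wealth is

$$Z=H_T\cdot S_T-\int_0^T\big(a_s\cdot S_s+\operatorname{cost}(a_s)\big)\,ds ,$$

where functions of $a_s$ are averaged over $\pi_s$.

**Corollary 5.1.** *For mean-variance and for CVaR of $Z$, with or without a penalty on expected maximum drawdown, policies that observe only time, prices, factors and holdings approach the history-dependent optimum as $N\to\infty$.*

Indeed, neither the $V_i$ nor their brackets have an $H$-component, so $\kappa\ge\max|a-a'|>0$ and Theorem 3.2 gives (ii). The wealth path is a continuous function of $(X,\pi)$. Its supremum has moments of all orders, uniformly in $\pi$, because the log-prices have bounded coefficients. The objectives therefore converge.

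Such a policy never consults its cash account or its past profit. The frictionless model of Xie (2025) behaves differently. There the action is the invested proportion, and log-wealth is uniformly elliptic. For any finite set of proportions with distinct generators, Theorem 3.3 gives a running reward for which a gap persists at arbitrarily high trading frequency.

## A Theory of Forgetting

**Notation.** We write $\|\cdot\|$ for the supremum norm of a function and for the total variation norm of a signed measure. An action is identified with its point mass. A *combination* of vector fields has $C_b^\infty$ coefficients.

### A.1 Reduced systems

**Definition A.1.** A *reduced system* is an equation of the form (2) for a state $Y\in\mathbb R^\ell$, with coefficients that are $C_b^\infty$ in $(s,y)$, together with an action $a_0$ such that:

(R1) finitely many fields, obtained from $V_1,\dots,V_n$ by repeated brackets with $\partial_s+V_0^{a_0},V_1,\dots,V_n$, span $\mathbb R^\ell$ uniformly in $(s,y)$;

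(R2) each $V_0^a-V_0^{a_0}$ is a combination of the $V_j$ and the $[V_i,V_j]$.

By (R2),

$$B_a:=\mathcal L^a-\mathcal L^{a_0}=\sum c^a_{ij}V_iV_j+\sum c^a_jV_j .\tag{4}$$

For $p\in\mathcal P$, put $\tilde V_j=\sum_i(\gamma^p)^{1/2}_{ij}V_i$. Then $\mathcal L^p=\tilde V_0+\frac12\sum_j\tilde V_j^2$, where $\tilde V_0-V_0^p$ is a combination of the $V_j$. The families $(V_j)_{j\ge1}$ and $(\tilde V_j)_{j\ge1}$ are combinations of each other.

We use the following gradient bound of Kusuoka (2003). Let $E_0,\dots,E_n$ be $C_b^\infty$ vector fields, and let $P_u$ be the semigroup of $E_0+\frac12\sum_{j\ge1}E_j^2$. Give $E_0$ weight two and the other fields weight one. By *brackets* we mean $E_1,\dots,E_n$ and their iterated brackets with $E_0,\dots,E_n$. Suppose that every bracket is a combination of a fixed finite set of brackets. If $S,S'$ are products of brackets with total weight $w$, then

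$$\|SP_uS'f\|\le Cu^{-w/2}\|f\|,\qquad 0<u\le1,\tag{5}$$

for $f\in C_c^\infty$, and hence, by cutoff, for $f\in C_b^\infty$.

**Lemma A.1.** *Let $P^p_{s,s'}$ be the transition kernel of a reduced system under the constant control $p$, with $0<s'-s\le1$.*

*(i) $P^p_{s,s'}(y,\cdot)$ has a bounded density and is continuous in $y$ in total variation.*

*(ii) $\|P^p_{s,s'}(y,\cdot)-P^{a_0}_{s,s'}(y,\cdot)\|\le C(1-p(a_0))$, with $C$ independent of $s,s',y,p$.*

*Proof.* Write $p=p(q)$ for a $C_b^\infty$ map from a Euclidean space onto $\mathcal P$. Regard $(s,y,q)$ as the state, with $E_0=\partial_s+\tilde V_0$ and $E_j=\tilde V_j$. Let $\mathcal M$ be the set of combinations of brackets. It contains the $V_j$, is a Lie algebra, and is stable under bracketing with $E_0$. By (R2) it contains $\tilde V_0-V_0^{a_0}$, so it is also stable under bracketing with $\partial_s+V_0^{a_0}$. By (R1) it therefore contains every $\partial_{y_i}$. All brackets point in the $y$-directions, so (5) applies, uniformly in $p$.

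It follows that $\|P^p_{s,s'}\partial_y^\alpha f\|+\|\partial_y^\alpha P^p_{s,s'}f\|\le C_{\alpha,s'-s}\|f\|$ for every multi-index $\alpha$. Together with the Sobolev embedding, this gives (i).

In (4) we may express the $V_j$ through the $\tilde V_j$ and place the coefficients on either side of the derivatives, at the cost of lower-order terms. Hence (5) gives

$$\|B_aP^p_{s,s'}f\|+\|P^p_{s,s'}B_af\|\le C\|f\|/(s'-s).$$

By Duhamel's formula,

$$P^p_{s,s'}f-P^{a_0}_{s,s'}f=\sum_{a\ne a_0}p(a)\int_s^{s'}P^p_{s,v}B_aP^{a_0}_{v,s'}f\,dv .$$

Use the bound on $B_aP^{a_0}_{v,s'}$ in the first half of the interval and the bound on $P^p_{s,v}B_a$ in the second half. This proves (ii). ∎

### A.2 A compactness lemma

Let $E_0,\dots,E_n$ be smooth vector fields on an open set $\Omega$ whose Lie algebra spans the tangent space at every point. Put $\mathcal H=E_0+\sum_{j\ge1}E_j^2$.

We use the parametrix of Rothschild and Stein (1976); Bramanti and Zhu (2013) treat the case with $E_0$ in detail. Locally, one adds variables and lifts the fields so that they act as before on functions of the original variables. For every smooth cutoff $\chi$ with small support, there are then operators $P$ of type 2 and $S$ of type 1 such that $\chi f=P\mathcal Hf+Sf$. Operators of type $w$ have the following properties.

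(a) Their kernels have compact support, and they and their transposes preserve $C_c^\infty$. In particular, they act on distributions.

(b) If $R$ has type $w\ge1$ and $j\ge1$, then $RE_j$ has type $w-1$.

(c) For $w\ge1$, the kernel is smooth off the diagonal and is $O(\varrho^{w-Q})$. Here $\varrho$ is a quasi-distance whose balls of radius $\varepsilon$ have volume comparable to $\varepsilon^Q$.

(d) Operators of type 0 are Calderón–Zygmund operators. They are bounded on $L^2$ and are of weak type $(1,1)$ (Coifman and Weiss, 1971).

By (c), an operator of positive type is a norm limit on $L^1$ of operators with continuous compactly supported kernels. It is therefore compact on $L^1$.

**Lemma A.2.** *Let $f^k\ge0$, $g^k_{ij}$, $g^k_j$ and $g^k$ be locally bounded functions, all bounded in $L^1(\Omega)$, that satisfy*

$$\mathcal Hf^k=\sum_{i,j\ge1}E_iE_jg^k_{ij}+\sum_{j\ge1}E_jg^k_j+g^k\tag{6}$$

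*in distributions. If $g^k_{ij}\to0$ in $L^1$, then $(f^k)$ is precompact in $L^1_{\rm loc}(\Omega)$.*

*Proof.* The claim is local, and (6) remains valid after lifting. For a cutoff $\chi\ge0$,

$$\chi f^k=\sum_{i,j}(PE_iE_j)g^k_{ij}+\Big[\sum_j(PE_j)g^k_j+Pg^k+Sf^k\Big].$$

The operators in square brackets have positive type. Along a subsequence, that term converges in $L^1$ to some $f$.

The operators in the first sum have type 0. Since $g^k_{ij}\in L^2_{\rm loc}$, their distributional action agrees with their $L^2$ action. The first sum thus tends to zero in measure by (d), and in distributions by (a). Hence $\chi f^k\to f$ in measure and $\int\chi f^k\to\int f$. Since $\chi f^k\ge0$, Scheffé's lemma gives convergence in $L^1$. ∎

### A.3 Stability in total variation

**Proposition A.3.** *Fix a reduced system, an initial state, $t\in(0,1/2]$ and a bounded continuous function $g$. Let $\pi^k$ be history-dependent controls, constant on the cells of grids whose meshes tend to zero, such that*

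$$\mathbb E\int_0^{2t}(1-\pi^k_s(a_0))\,ds\to0 .$$

*Put $m^k_s=\mathbb E[g(Y^k_t);\,Y^k_s\in\cdot\,]$, and define $m^0_s$ likewise for the constant action $a_0$. Then there are grid times $s_k\in[3t/2,2t]$ with $\|m^k_{s_k}-m^0_{s_k}\|\to0$.*

*Proof.* Let $m^k=m^k_s(dy)\,ds$ on $\Omega=(t,2t)\times\mathbb R^\ell$. Without using the grids, we first show that

$$\int_t^{2t}\|m^k_s-m^0_s\|\,ds=\|m^k-m^0\|\to0.\tag{7}$$

For this we may assume $g\ge0$. By (3), $m^k\to m^0$ weakly.

Each $\pi^k$ is an $L^2$ limit of adapted controls that take finitely many values and switch at finitely many deterministic times. Total variation is lower semicontinuous under weak convergence, so by (3) it suffices to prove (7) for controls of this kind.

For such a control, the law of $Y_s$ is dominated by the sum of the laws produced by the finitely many deterministic sequences of values. Each of these has a bounded density at a small positive time, by Lemma A.1(i). The density stays bounded, because the forward equation has a bounded zeroth-order coefficient. Thus $m^k$ has a bounded density $f^k$. The bound may depend on $k$.

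For $a\ne a_0$, let $f^k_a\le f^k$ be the density of $\mathbb E[g(Y^k_t)\pi^k_s(a);\,Y^k_s\in dy]\,ds$. By assumption, $f^k_a\to0$ in $L^1$. For $u\in C_c^\infty(\Omega)$, Itô's formula gives

$$\int f^k(\partial_s+\mathcal L^{a_0})u=-\sum_{a\ne a_0}\int f^k_a\,B_au .$$

Take $E_0=-\partial_s-\tilde V_0$ and $E_j=\tilde V_j/\sqrt2$, with $p=a_0$. Their Lie algebra spans by (R1). The transpose of a vector field is its negative plus a bounded function. By (4), the last identity therefore has the form (6), with each $g^k_{ij}$ a sum of bounded multiples of the $f^k_a$. Lemma A.2 and the weak convergence show that $f^k$ converges in $L^1_{\rm loc}$ to the density of $m^0$. The total masses converge as well, so (7) follows.

Now let $s^+$ be the first grid time after $s$. The control on $[s,s^+)$ is constant and known at time $s$. By Lemma A.1(ii),

$$\|m^k_{s^+}-m^0_{s^+}\|\le\|m^k_s-m^0_s\|+C\|g\|\,\mathbb E(1-\pi^k_s(a_0)).$$

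The integral of the right side over $s\in[3t/2,7t/4]$ tends to zero, which yields the times $s_k$. ∎

## B Proofs

### B.1 Proof of Theorem 4.1

The proof has three steps: (i) one step of noise stays in a small ball, (ii) the control reaches many disjoint balls, and (iii) a random coloring of the balls provides the code.

Let $\rho(y,y')$ be the infimum of those $\varepsilon>0$ for which some path on $[0,1]$ joins $y$ to $y'$ with velocity

$$\sum u_iV_i+\sum w_{ij}[V_i,V_j]+\sum e_l\partial_l,\qquad |u_i|<\varepsilon,\quad|w_{ij}|<\varepsilon^2,\quad|e_l|<\varepsilon^3.\tag{8}$$

Assign these fields the degrees 1, 2 and 3. They span $\mathbb R^d$, and the bracket of any two is a combination of fields of at most the sum of their degrees. Under these conditions, Nagel et al. (1985) prove that $\rho$ is a metric and that, on compact sets, Lebesgue measure is doubling for small $\rho$-balls. Also $\rho(y,y')\le|y-y'|^{1/3}$.

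Put

$$\omega=(1-2\beta)/16,\qquad \varepsilon=\Delta^{1/2-\omega},\qquad \Phi(x,p)=x+\Delta V_0^p(x),\qquad V_u=\sum u_iV_i .$$

**One step of noise.** Hold $p$ from $X_0=x$. The Itô–Taylor expansion of (2) is

$$X_\Delta=\Phi(x,p)+\Big(V_u+\tfrac12(DV_u)V_u+\tfrac12\sum A_{ij}[V_i,V_j]\Big)(x)+R .$$

Here $u=M_\Delta$, and $A$ is the antisymmetric part of $\big(\int_0^\Delta M^i\circ dM^j\big)_{ij}$. In every $L^q$, the terms $u$, $A$ and $R$ have orders $\Delta^{1/2}$, $\Delta$ and $\Delta^{3/2}$, uniformly in $(x,p)$.

Let $\varepsilon'=\Delta^{1/2-\omega/2}$. For small $\Delta$, Markov's inequality gives $|u|\le\varepsilon'$, $|A|\le\varepsilon'^2$ and $|R|\le\varepsilon'^3$ outside an event of probability at most $\Delta^2$. When these bounds hold, the time-one flow of $V_u+\frac12\sum A_{ij}[V_i,V_j]$ from $\Phi(x,p)$ ends within Euclidean distance $O(\varepsilon'^3)$ of $X_\Delta$. Since $\varepsilon'=o(\varepsilon)$,

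$$\mathbb P\big(\rho(X_\Delta,\Phi(x,p))>\varepsilon\big)\le\Delta^2.\tag{9}$$

**Separation.** Let $y=\Phi(x,p)$ and $y'=\Phi(x,p')$, and suppose $\rho(y,y')\le14\varepsilon$. Take a path (8) with parameter $15\varepsilon$. Put $v(s)=\int_0^su$ and $\bar v=v(1)$. Because $\Delta\le\varepsilon^2$, the path equals $x+V_{v(s)}(x)+O(\varepsilon^2)$. Substituting this into (8) gives

$$y'-y=\Big(V_{\bar v}+\sum_{i,j}\Big(\int_0^1v_i\,dv_j\Big)(DV_j)V_i+\sum_{i,j}\Big(\int_0^1w_{ij}\Big)[V_i,V_j]\Big)(x)+O(\varepsilon^3).$$

The antisymmetric part of the iterated integrals contributes brackets, and the symmetric part contributes $\frac12(DV_{\bar v})V_{\bar v}(x)$. Since $y'-y=O(\varepsilon^2)$, the display forces $V_{\bar v}(x)=O(\varepsilon^2)$. The symmetric contribution is therefore $O(\varepsilon^3)$, and all other displayed terms lie in $\mathcal D(x)$. We conclude that

$$\rho(y,y')\le14\varepsilon\quad\Longrightarrow\quad\operatorname{dist}\big(V_0^{p'}(x)-V_0^p(x),\,\mathcal D(x)\big)\le C_1\varepsilon^3/\Delta.\tag{10}$$

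For $x\in\mathcal K$, choose $a,a'$ attaining $\kappa(x)$. Let $L=\lceil\Delta^{-\beta-\omega}\rceil$ and define

$$\eta_l=\frac{2lC_1\varepsilon^3}{\kappa_0\Delta},\qquad p_l=(1-\eta_L)p+\eta_l\,a+(\eta_L-\eta_l)\,a',\qquad 1\le l\le L.$$

We have $\eta_L=O(\Delta^{1/2-\beta-4\omega})=O(\Delta^{(1-2\beta)/4})$. Thus $p_l\in\mathcal P$ and $|p_l-p|\le2\eta_L$. By (10), the points $\Phi(x,p_l)$ are more than $14\varepsilon$ apart in $\rho$.

**Random coloring.** Take a maximal set of points that are $\varepsilon$-separated in $\rho$, within a compact neighborhood of $\mathcal K$. Call them sites. By doubling, at most $C_0$ sites lie within $6\varepsilon$ of any site.

Independently, leave each site blank with probability $1/2$, and otherwise give it a uniform color in $\{1,\dots,K\}$. Call a site *$m$-good* if it has color $m$ and all other sites within $6\varepsilon$ are blank. This has probability at least $2^{-C_0}/K$.

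For fixed $(x,p)$, choose a site $z_l$ within $\varepsilon$ of each $\Phi(x,p_l)$. These sites are more than $12\varepsilon$ apart, so they are $m$-good independently. The probability that none of them is $m$-good is at most $\exp(-2^{-C_0}\Delta^{-\omega})$.

Let $(x,p)$ range over a Euclidean $\varepsilon^4$-net of $\mathcal K\times\mathcal P$. There are polynomially many triples $(x,p,m)$ in $1/\Delta$. For small $\Delta$, some coloring therefore provides an $m$-good $z_l$ for every triple. Fix that coloring.

Given an arbitrary $(x,p,m)$, round $(x,p)$ to a net point $(\bar x,\bar p)$. Let $\operatorname{Enc}(x,p,m)=\bar p_l$, where $l$ is the first index with $z_l$ $m$-good. This satisfies (i). Let $\operatorname{Dec}(y)$ be the color of the unique non-blank site within $3\varepsilon$ of $y$, and let it be $1$ if there is no such unique site.

Rounding moves $\Phi$ by $O(\varepsilon^4)$, and so by less than $\varepsilon$ in $\rho$. By (9), $X_\Delta$ is within $3\varepsilon$ of $z_l$ with probability at least $1-\Delta^2$. In that case every other site within $3\varepsilon$ of $X_\Delta$ is blank, and $\operatorname{Dec}(X_\Delta)=m$. ∎

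### B.2 Proof of Theorem 3.2

**Reduction to simple policies.** By (3), we may assume that $\pi$ is constant between deterministic times $0=s_0<s_1<\dots<s_I=T$, with values $p_0,\dots,p_{I-1}$ in a finite set.

Replace $\pi$ by the policy that draws $p_j$ from its conditional law given $(X_{s_0},\dots,X_{s_j},p_0,\dots,p_{j-1})$. This preserves the law of $(X_{s_j},p_j)_j$. If the partition is refined beforehand, then under both policies the state is uniformly close in probability to the interpolation of its sampled values. So the law of $(X,\pi)$ changes arbitrarily little.

Next, approximate each conditional law by a kernel that is continuous in the sampled states, in $L^1$ of the law of its arguments. Coupling the two policies until their first disagreement shows that the law of $(X,\pi)$ changes arbitrarily little in total variation. It suffices to approximate a policy of this last kind.

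**A controller with small memory.** On the grid of mesh $\Delta$, replace each $s_j$ with $j<I$ by the first grid time at or after it. At that time, round the state to $(L^{-1}\mathbb Z\cap[-L,L])^d$, where now $L=\lceil\log N\rceil$, and draw $p_j$ using the rounded states. The controller remembers the rounded states and the draws, and plays the latest draw. Its number of memory states is polynomial in $\log N$, and hence at most $\Delta^{-1/4}$ for large $N$.

**Removing the memory.** Apply Algorithm 1 with $\beta=1/4$. Take $\mathcal K$ to be a ball whose radius tends to infinity so slowly that Theorem 4.1 applies and its bound (i) tends to zero. The probability of leaving $\mathcal K$ tends to zero, and the probability of an earlier decoding error is at most $N\Delta^2\to0$.

Couple the resulting Markov policy with the simple policy, using the same Brownian motion and the same uniform variables for the draws. Suppose that the draws before index $j$ agree with probability tending to one. Then the controls differ by $o(1)$ in $L^2$ on $[0,s_j]$. By (3), the rounded states up to index $j$ converge in probability to the states sampled by the simple policy. Continuity of the kernel shows that the $j$th draws also agree with probability tending to one. Induction and (3) prove (ii).

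The return and the entropy integral are bounded continuous functions of $(X,\pi)$. For variables in a fixed bounded interval, the supremum defining an OCE can be restricted to that interval. On such variables an OCE is therefore continuous under weak convergence, and Lipschitz in total variation. Hence (ii) implies (iii). ∎

### B.3 Proof of Theorem 3.3

We construct a two-stage lottery in which memory helps and embed it in the diffusion. A penalty then forces the agent to stay close to one action long enough to forget the first stage.

**A two-stage lottery.** Let $\tilde U\ge U$ be the OCE of the nondecreasing utility $\tilde\varphi(x)=\sup_{x'\le x}\varphi(x')$. We claim that there are finitely supported laws $\lambda,\nu_0,\nu_1$, distinct atoms $c_1,c_2$ of $\lambda$, and $c>0$ with the following property.

Write $\nu_\theta=\theta\nu_1+(1-\theta)\nu_0$, and let $0\le\theta_-\le\theta\le\theta_+\le1$. Draw $\xi\sim\lambda$. Then draw $\xi'$ from $\nu_{\theta_+}$ if $\xi=c_1$, from $\nu_{\theta_-}$ if $\xi=c_2$, and from $\nu_\theta$ otherwise. Then

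$$U(\xi+\xi')\ge\tilde U(\lambda*\nu_\theta)+c(\theta_+-\theta_-).\tag{11}$$

It suffices to arrange that $U=\tilde U$ on each $\lambda*\nu_\theta$, and that a maximizing $b_\theta$ for this law satisfies

$$\int\varphi(c_1+z-b_\theta)\,(\nu_1-\nu_0)(dz)>0>\int\varphi(c_2+z-b_\theta)\,(\nu_1-\nu_0)(dz)\tag{12}$$

with a margin independent of $\theta$. Using $b_\theta$ in the definition of $U(\xi+\xi')$ then gives (11).

For mean-variance, let $\lambda$ be uniform on $c_1=-2m$ and $c_2=2m$. Let $\nu_0$ be the point mass at $0$, and let $\nu_1$ be uniform on $m\pm\sqrt{2m/\alpha-m^2}$. Then $b_\theta=\theta m$, and the integrals in (12) equal $-\alpha m(c_i-b_\theta)$. For small $m>0$, the functions $\varphi$ and $\tilde\varphi$ agree near all arguments that occur, so $U=\tilde U$ on these laws.

Now let $\varphi$ be nondecreasing, so that $U=\tilde U$. Consider the nonzero functionals $\nu\mapsto\int\varphi(x+z)\,\nu(dz)$ on finitely supported signed measures of mass zero. If they were all positively proportional, we would have Pfanzagl's (1959) equation

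$$\varphi(x+z)=\varphi(x)+k(x)\varphi(z),\qquad k>0.$$

Symmetry in $x$ and $z$ gives $k=1-\alpha\varphi$ for a constant $\alpha$. If $\alpha=0$, then $\varphi(x)=x$. Otherwise $k(x+z)=k(x)k(z)$, and the normalization gives $\varphi(x)=(1-e^{-\alpha x})/\alpha$. Both cases are excluded. Hence there are $c_1,c_2$ and laws $\nu_0',\nu_1'$ that satisfy (12) with $b_\theta$ replaced by $0$.

The interval $\{x:\varphi(x)=x\}$ is bounded, since otherwise $U$ would be the mean. Call it $[u,v]$, and perturb $c_1,c_2$ so that they avoid $u$ and $v$. The concave function

$$b\mapsto b+\tfrac12\varphi(u-b)+\tfrac12\varphi(v-b)$$

has the unique maximizer $0$.

Let $\lambda$ put mass $\epsilon$ on each of $c_1,c_2$ and mass $\frac12-\epsilon$ on each of $u,v$. Let $\nu_j$ be $\epsilon\nu_j'$ plus mass $1-\epsilon$ at $0$. As $\epsilon\to0$, the concave function defining $U(\lambda*\nu_\theta)$ converges to the one above, locally uniformly in $b$ and uniformly in $\theta$. Thus $b_\theta\to0$ uniformly, and (12) holds for small $\epsilon$. This proves the claim.

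**Localization.** Fix an action $a_0$. Let $\mathcal I$ be the Lie ideal generated by $V_1,\dots,V_n$ in the Lie algebra of $V_0^{a_0},V_1,\dots,V_n$. Ranks are lower semicontinuous, so there is $x_0\in O$ near which both $\mathcal D$ and $\mathcal I$ have constant rank. Near $x_0$, each $V_0^a-V_0^{a_0}$ is then a smooth combination of the $V_j$ and $[V_i,V_j]$. The rank $\ell$ of $\mathcal I$ is positive, because the generators differ.

By Frobenius's theorem, there are local coordinates $(y,z)\in\mathbb R^\ell\times\mathbb R^{d-\ell}$ in which $\mathcal I$ spans the $y$-directions. Since $[V_0^{a_0},\mathcal I]\subset\mathcal I$, the $z$-component of $V_0^{a_0}$ depends only on $z$. Until the state leaves the chart, $z$ therefore follows one deterministic path under every control. Along that path, $y$ solves a time-dependent equation of the form (2), which satisfies (R1) and (R2) near $(0,y_0)$.

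We extend this equation to a reduced system. Cut off $V_0^{a_0}$, the $V_j$ and the coefficients in (R2) outside a small closed ball on which (R1) holds, and interpolate $\gamma^a$ to the identity there. Define the remaining drifts by (R2). Finally, add independent noise along the fields $\chi\partial_{y_i}$, where $\chi$ vanishes near $(0,y_0)$ and equals one outside the ball.

Under a common control, the reduced state $Y$ agrees with $y(X)$ until $X$ leaves a fixed neighborhood of $x_0$. By a fourth-moment bound, this happens before time $4t$ with probability $O(t^2)$, uniformly in the control. Below, constants in $O(t^2)$ depend only on the dynamics, $\varphi$ and the lotteries.

**The reward.** Choose $\Lambda$ with $c\Lambda=4\tau\log|\mathcal A|+2$. Some $B_{a_1}$ is nonzero at $(0,y_0)$. Take $f\in C_c^\infty$ with $f(y_0)=0$ and $B_{a_1}f(0,y_0)=1$. The function $\vartheta=\frac12+\frac12\sin(2\Lambda f)$ takes values in $[0,1]$ and satisfies $B_{a_1}\vartheta(0,y_0)=\Lambda$.

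Call a control *obedient* if it equals $a_0$ on $\mathcal T=[0,2t]\cup[3t,4t]$. By mixing, the values of $\mathbb E\vartheta(Y_{4t})$ under obedient controls form an interval. Let $\theta_-\le\theta_+$ be its endpoints. Comparing the constant actions $a_0$ and $a_1$ on $(2t,3t)$ by Itô's formula gives

$$\theta_+-\theta_-\ge\Lambda t-o(t).\tag{13}$$

Fix a small $t$ with $4t\le\min(T,1)$. There are smooth functions $F$ and $G$, bounded in absolute value by the largest absolute lottery prize, with the following two properties under the constant action $a_0$.

(F) For every Borel $\psi$ with $\|\psi\|\le1$ and every $s\in[3t/2,2t]$,

$$\Big\|\mathbb E\Big[\psi(F(Y_t))-\int\psi\,d\lambda;\ Y_s\in\cdot\,\Big]\Big\|\le t^2 .$$

(G) For $|y-y_0|\le1$, the law of $G(Y_{4t})$ given $Y_{3t}=y$ is within $t^2$ in total variation of $\nu_{\theta(y)}$, where $\theta(y)=\mathbb E[\vartheta(Y_{4t})\mid Y_{3t}=y]$.

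To construct them, partition $\mathbb R^\ell$ into small cubes. Divide each cube among the atoms, in the proportions $\lambda$ for $F$ and $\nu_{\vartheta(\text{center})}$ for $G$, and mollify on a much smaller scale. As the cubes shrink, $1_{\{F=e\}}\to\lambda(\{e\})$ and $1_{\{G=e\}}\to\nu_{\vartheta(\cdot)}(\{e\})$ weak-$*$ in $L^\infty$, for every atom $e$.

The pair $(Y_t,Y_{3t/2})$ has a density, so dominated convergence gives (F) at $s=3t/2$. Markov kernels contract total variation, which gives (F) for later $s$. By Lemma A.1(i), the transition densities in (G) form a compact subset of $L^1$, so the convergence needed for (G) is uniform in $y$.

Extend $F$ and $G$ from the chart to $\mathbb R^d$ by a cutoff. Let $\chi_k$ be a continuous probability density supported in $[-1/k,0]$. Let $\zeta_k$ be continuous, with $0\le\zeta_k\le1_{\mathcal T}$ and $\zeta_k\to1_{\mathcal T}$ almost everywhere. For $k>1/t$, set $h=0$ and

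$$r_k(s,x,a)=e^{\delta s}\big[\chi_k(s-t)F(x)+\chi_k(s-4t)G(x)-k\,\zeta_k(s)1_{\{a\ne a_0\}}\big].$$

The first two terms contribute a bounded amount to the return. As $k\to\infty$, its difference from $F(X_t)+G(X_{4t})$ tends to zero in $L^1$, uniformly in the control.

Suppose that $\liminf_N\operatorname{Gap}_N(x_0)=0$ for every $r_k$. Then there are $N_k\ge k$ and $\pi^k\in\Pi^{N_k}_{\rm Mkv}$ that are within $t$ of optimal for $r_k$. We derive a contradiction.

**Upper bound for Markov policies.** The constant action $a_0$ bounds the optimal values from below, and $U(Z)\le\mathbb EZ$. The expected penalty of $\pi^k$ is therefore bounded in $k$, and

$$\mathbb E\int_{\mathcal T}(1-\pi^k_s(a_0))\,ds\to0.\tag{14}$$

Let $X^k$ be the state under $\pi^k$. Run the reduced system with the control $\pi^k$ up to the first grid time after $X^k$ leaves the neighborhood, and with $a_0$ afterwards. Call the resulting state $Y^k$. Proposition A.3 applies to it.

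Let $\psi,\psi'$ be continuous and bounded by one, and put $g=\psi\circ F-\int\psi\,d\lambda$. Take the grid times $s_k$ from Proposition A.3. Since $\pi^k$ is Markov, there is a Borel function $\Theta_k$, bounded by one, with

$$\mathbb E\big[g(X^k_t)\,\psi'(G(X^k_{4t}))\big]=\mathbb E\big[g(X^k_t)\,\Theta_k(X^k_{s_k})\big].$$

Outside an event of probability $O(t^2)$, $X^k_{s_k}$ is a deterministic function of $Y^k_{s_k}$. The right side is therefore at most $\|m^k_{s_k}\|+O(t^2)$ in absolute value. By Proposition A.3 and (F), its limit superior is $O(t^2)$.

Now replace the control of $Y^k$ by $a_0$ on $\mathcal T$, which makes it obedient. By (3) and (14), this changes $Y^k$ by $o(1)$ in probability. By (G), the resulting law of $G(Y_{4t})$ is within $O(t^2)$ of $\nu_{\theta_k}$ for some $\theta_k\in[\theta_-,\theta_+]$.

Pass to a subsequence along which $\theta_k\to\theta$ and $(F(X^k_t),G(X^k_{4t}))$ converges in law to a pair $(\xi_1,\xi_2)$. The last two paragraphs give

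$$\mathbb E[\psi(\xi_1)\psi'(\xi_2)]=\int\psi\,d\lambda\int\psi'\,d\nu_\theta+O(t^2),$$

uniformly in $\psi,\psi'$. Approximate the indicators of the finitely many atoms by continuous functions. It follows that the law of $(\xi_1,\xi_2)$ is within $O(t^2)$ of $\lambda\otimes\nu_\theta$ in total variation. Since $U\le\tilde U$ and $\tilde U$ is monotone, we may drop the penalty and obtain

$$\limsup_kU(Z^{\pi^k})\le\tilde U(\lambda*\nu_\theta)+O(t^2).\tag{15}$$

**Lower bound with memory.** Choose three obedient controls whose values of $\mathbb E\vartheta(Y_{4t})$ are within $t^2$ of $\theta_+$, $\theta_-$ and $\theta$. By resampling the past conditionally on $Y_{2t}$, we may assume that each depends on the history up to time $2t$ only through $Y_{2t}$ and independent randomization.

Play $a_0$ until time $2t$. Then follow the first control if $F(Y_t)=c_1$, the second if $F(Y_t)=c_2$, and the third otherwise. After time $4t$, play the uniform mixed action. By (F) at $s=2t$ and by (G), the law of $(F(Y_t),G(Y_{4t}))$ is within $O(t^2)$ of the law of $(\xi,\xi')$ in (11).

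Use the same control process in the original system. It pays no penalty. By (11), its risk value under $r_k$ has limit inferior at least

$$\tilde U(\lambda*\nu_\theta)+c(\theta_+-\theta_-)-O(t^2).$$

Its entropy term falls short of that of any other policy by at most $4\tau t\log|\mathcal A|$. By (13) and (15), its objective exceeds that of $\pi^k$, in the limit along the subsequence, by at least

$$(c\Lambda-4\tau\log|\mathcal A|)\,t-o(t)=2t-o(t).$$

The term $o(t)$ does not depend on $F$, $G$ or the policies. If $t$ was chosen small enough, this contradicts the $t$-optimality of $\pi^k$. ∎

### B.4 Proof of Theorem 3.1

Under the rank assumptions, $\kappa$ is continuous, and it is either positive everywhere or zero everywhere. In the first case, Theorem 3.2 gives (ii). The last paragraph of its proof shows that (ii) always implies (iii). In the second case, Theorem 3.3 applies on the nonempty open set where the generators differ, so (iii) fails. ∎
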